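# A short proof of the representation theorem for shape-constrained convex regression problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shape-constrained convex regression, a convex function is fitted to data under a monotone, box or Lipschitz constraint. Lin, Sun and Toh proved that the least squares estimator can be found among maxima of $n$ affine functions, where $n$ is the sample size. This paper gives an elementary proof of their theorem that quotes no result from convex analysis. Two applications of the definition of a subgradient handle all three constraints, and neither subdifferential calculus nor linear programming duality is needed. As a complement, we give a direct proof of their convergence theorem for the proximal augmented Lagrangian method (`proxALM`).

## 1 Introduction

Least squares estimation of a convex or concave function goes back to Hildreth [3]. Although the unknown is a function, the problem reduces to a finite-dimensional program, and computational work such as [6, 8, 14] starts from this reduction.

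Let $\{(X_i,Y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ be the data. Let $\Omega$ be an open convex set containing the $X_i$, for instance the $\delta$-neighborhood of their convex hull used in [6]. The problem is

$$
\min_{\psi\in\mathcal C_{\mathcal S}}\ \sum_{i=1}^n(\psi(X_i)-Y_i)^2, \tag{1}
$$

where $\mathcal C_{\mathcal S}$ consists of the convex functions $\psi:\Omega\to\mathbb R$ with Property $\mathcal S$. This property is one of the following:

- **(S1)** (monotone constraint) $\psi$ is non-decreasing in each coordinate $k\in K_1$ and non-increasing in each coordinate $k\in K_2$, for given disjoint sets $K_1,K_2\subset\{1,\dots,d\}$;
- **(S2)** (box constraint) every subgradient $\xi$ of $\psi$ satisfies $L\le\xi\le U$, for given vectors $L\le U$;
- **(S3)** (Lipschitz constraint) $|\psi(x)-\psi(y)|\le L\|x-y\|_p$ on $\Omega$, for given $L>0$ and $p\in\{1,2,\infty\}$.

The main theorem of Lin, Sun and Toh [6, Theorem 1] says that (1) can be solved over maxima of $n$ affine functions with suitably restricted slopes. Interpolation by an envelope of supporting planes is classical and is associated with Afriat [1]. Kuosmanen [4] used it for monotone concave regression. Seijo and Sen [13, Lemmas 2.2 and 2.7] treated convex functions, and those non-increasing in every coordinate, by linear programming duality. Taylor, Hendrickx and Glineur [15, Theorem 1] gave a very short argument when the subgradients are part of the data and there is no shape constraint, and they treated bounded subgradients in [16].

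To cover (S1)–(S3), the proof in [6] relies on three facts that it does not prove. The first is the existence of subgradients. The second is an equivalence between Property $\mathcal S$ and a bound on *all* subgradients [6, Proposition 1]. The third, used to check that bound, is the formula for the whole subdifferential of a maximum, taken from [10, Theorem 25.6]. An argument with $\varepsilon$-minimizers then compares the optimal values.

We keep the classical interpolant and simplify the treatment of the constraint. The point is that *one* admissible subgradient at each point already forces Property $\mathcal S$, and a maximum of affine functions comes with such a subgradient. Our contributions are the following.

1. We prove the representation theorem in full from the definitions. A single short proposition replaces both the equivalence and the subdifferential formula. We also show that the minima are attained, which the proof in [6] does not address.
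2. Independently, we prove the convergence theorem for the `proxALM`, stated without proof in [6, Theorem 2]. The proof uses neither resolvents nor maximality, and it gives a smaller contraction factor.

Section 2 contains the entire proof of the main theorem. Section 3 treats the `proxALM`, and Section 4 concludes.

**Notation.** The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. For $\psi:\Omega\to\mathbb R$, the set $\partial\psi(x)$ of subgradients at $x$ consists of the $\xi$ with $\psi(y)\ge\psi(x)+\langle\xi,y-x\rangle$ for all $y\in\Omega$. For a positive definite matrix $M$, we write $\langle a,b\rangle_M=\langle a,Mb\rangle$, with norm $\|\cdot\|_M$ and distance $\operatorname{dist}_M$. The Euclidean projection onto a closed convex set $Q$ is $\Pi_Q$.

## 2 An elementary proof of the representation theorem

Each constraint has a set $\mathcal D$ of admissible slopes, which we write as an intersection of half-spaces:

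$$
\mathcal D=\{\xi\in\mathbb R^d\mid \langle\xi,h\rangle\le c\ \text{ for all }(h,c)\in\mathcal H\}.
$$

| Property | $\mathcal D$ | $\mathcal H$ consists of the positive multiples of |
|---|---|---|
| (S1) | $\xi_{K_1}\ge0,\ \xi_{K_2}\le0$ | $(-e_k,0)$ for $k\in K_1$, and $(e_k,0)$ for $k\in K_2$ |
| (S2) | $L\le\xi\le U$ | $(e_k,U_k)$ and $(-e_k,-L_k)$ for $1\le k\le d$ |
| (S3) | $\lVert\xi\rVert_q\le L$, where $1/p+1/q=1$ | $(h,L)$ for $\lVert h\rVert_p=1$ |

**Proposition 1.** *Let $\psi:\Omega\to\mathbb R$. If $\partial\psi(x)$ meets $\mathcal D$ for every $x\in\Omega$, then $\psi$ has Property $\mathcal S$. If $\psi$ has Property $\mathcal S$, then $\partial\psi(x)\subset\mathcal D$ for every $x\in\Omega$.*

*Proof.* Consider the condition

$$
\psi(x+h)-\psi(x)\le c\qquad\text{whenever }(h,c)\in\mathcal H\text{ and }x,\,x+h\in\Omega. \tag{2}
$$

If $\partial\psi(x+h)$ contains some $\xi\in\mathcal D$, then $\psi(x+h)-\psi(x)\le\langle\xi,h\rangle\le c$. If (2) holds and $\xi\in\partial\psi(x)$, scale any $(h,c)\in\mathcal H$ so that $x+h\in\Omega$; then $\langle\xi,h\rangle\le\psi(x+h)-\psi(x)\le c$. Hence

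$$
\partial\psi\text{ meets }\mathcal D\text{ everywhere}\ \Longrightarrow\ (2)\ \Longrightarrow\ \partial\psi\subset\mathcal D\text{ everywhere}.
$$

By definition, (S1) and (S3) are the middle statement, and (S2) is the last one. ∎

The next fact is standard. To leave nothing to citation, we include its classical proof by the Hahn–Banach extension step.

**Proposition 2.** *A convex function $\psi:\Omega\to\mathbb R$ has a subgradient at every point.*

*Proof.* We may assume that the point is $0$ and that $\psi(0)=0$. Let $V_k=\operatorname{span}(e_1,\dots,e_k)$ and $V_0=\{0\}$. Suppose that $\psi\ge0$ on $\Omega\cap V_{k-1}$, as is true for $k=1$. For $u,v\in V_{k-1}$ and $s,t>0$ with $u-se_k,\ v+te_k\in\Omega$, convexity gives

$$
t\,\psi(u-se_k)+s\,\psi(v+te_k)\ge(s+t)\,\psi\Big(\frac{tu+sv}{s+t}\Big)\ge0.
$$

So every number $-\psi(u-se_k)/s$ is at most every number $\psi(v+te_k)/t$. Both families are nonempty because $\Omega$ is open, so some real $a_k$ lies between them. This says that $\psi(x)-a_kx_k\ge0$ on $\Omega\cap V_k$. Replace $\psi$ by this convex function and continue. After $d$ steps, $(a_1,\dots,a_d)$ is a subgradient of the original function at $0$. ∎

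**Theorem 1** ([6, Theorem 1])**.** *Let $\mathcal F_{\mathcal S}$ be the set of $(\theta,\xi)=(\theta_1,\dots,\theta_n,\xi_1,\dots,\xi_n)\in\mathbb R^n\times\mathcal D^n$ such that*

$$
\theta_i\ge\theta_j+\langle\xi_j,X_i-X_j\rangle,\qquad 1\le i,j\le n, \tag{3}
$$

*and let $\mathcal K_{\mathcal S}$ be the set of functions on $\Omega$ of the form*

$$
\phi(x)=\max_{1\le j\le n}\{\theta_j+\langle\xi_j,x-X_j\rangle\},\qquad(\theta,\xi)\in\mathcal F_{\mathcal S}. \tag{4}
$$

*Then*

$$
\min_{\psi\in\mathcal C_{\mathcal S}}\sum_{i=1}^n(\psi(X_i)-Y_i)^2=\min_{\phi\in\mathcal K_{\mathcal S}}\sum_{i=1}^n(\phi(X_i)-Y_i)^2,
$$

*and every minimizer over $\mathcal K_{\mathcal S}$ solves (1).*

*Proof.* A function $\phi$ of the form (4) is convex. At each point, the slope of a piece attaining the maximum is a subgradient lying in $\mathcal D$. Thus $\mathcal K_{\mathcal S}\subset\mathcal C_{\mathcal S}$ by Proposition 1.

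Given $\psi\in\mathcal C_{\mathcal S}$, put $\theta_j=\psi(X_j)$ and pick $\xi_j\in\partial\psi(X_j)\subset\mathcal D$, using Propositions 2 and 1. The subgradient inequalities give (3), and (3) says that the function (4) takes the value $\theta_i$ at $X_i$. So the objective takes the same set of values on the two classes, and both assertions follow. ∎

**Attainment of the minima.** By the proof, both problems minimize $\|\theta-Y\|^2$ over the projection $\Theta$ of $\mathcal F_{\mathcal S}$ onto the variable $\theta$. This set is convex. It is nonempty, since any affine function with slope in $\mathcal D$ supplies a point.

It is also closed. For (S2) and (S3), this follows from the compactness of $\mathcal D$. For (S1), $\mathcal F_{\mathcal S}$ is given by finitely many weak linear inequalities. Eliminating one variable, by requiring each of its lower bounds to be at most each of its upper bounds, leaves another such system (Fourier–Motzkin elimination). Hence $\Theta$ is given by such a system too.

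Both minima are therefore attained, and the vector of fitted values is unique.

**Remark 1.** Some form of Proposition 2 is implicit in every proof. Indeed, let $\psi$ be convex and satisfy (S3), let $X_1,X_2,\dots$ be dense in $\Omega$, and put $Y_i=\psi(X_i)$. For each $n$ the minimum is zero, so the theorem yields a $\xi_1\in\mathcal D$ satisfying the subgradient inequality at $X_1$ against $X_1,\dots,X_n$. Any cluster point of these vectors lies in $\partial\psi(X_1)$.

**Remark 2.** If $\Omega$ is taken to be a closed neighborhood, then (S2) must be imposed at interior points only, since a nonempty subdifferential at a boundary point is unbounded. Proposition 2 and the second assertion of Proposition 1 then hold at interior points. These include the $X_i$, so the proof of Theorem 1 is unchanged.

## 3 A direct convergence proof for the `proxALM`

In this section $x=(\theta,\xi)$. Put

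$$
f(x)=\tfrac12\|\theta-Y\|^2,\qquad Gx=\big((\theta_i-\theta_j-\langle\xi_j,X_i-X_j\rangle)_{i,j},\ \xi\big),\qquad Q=\mathbb R_+^{n^2}\times\mathcal D^n.
$$

Theorem 1 reduces (1) to

$$
\min\{f(x)\mid Gx\in Q\}. \tag{P}
$$

The Lagrangian is $l(x;y)=f(x)-\langle y,Gx\rangle+\inf_{b\in Q}\langle y,b\rangle$, and the dual problem (D) maximizes $\inf_x l(x;y)$. For $z=(x,y)$, define

$$
\mathcal T(z)=\{(\nabla f(x)-G^Ty,\ Gx-b)\mid b\text{ minimizes }\langle y,\cdot\rangle\text{ over }Q\},\qquad\Lambda=\mathcal T^{-1}(0).
$$

This is the operator $\mathcal T_l$ of [6], because the subgradients of the support function of a nonempty closed convex set are the points attaining the supremum [10, Corollary 23.5.3].

The graph of $\mathcal T$ is closed, since $b$ depends continuously on the point of the graph. Moreover, $\mathcal T$ is monotone: for $g\in\mathcal T(z)$ and $g'\in\mathcal T(z')$,

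$$
\langle g-g',z-z'\rangle=\|\theta-\theta'\|^2+\langle y,b'-b\rangle+\langle y',b-b'\rangle\ge0.
$$

If $(x,y)\in\Lambda$, then $x$ is feasible and minimizes $l(\cdot\,;y)$ with value $f(x)$. By weak duality, $x$ solves (P) and $y$ solves (D).

**Algorithm 1 (`proxALM` [6]).** Fix a symmetric positive definite matrix $H$, a non-decreasing sequence $\sigma_k>0$, a summable sequence $\varepsilon_k\ge0$, and a point $z^0=(x^0,y^0)$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma=\operatorname{Diag}(H,I)$. For $k=0,1,\dots$, perform two steps.

*Step 1.* With $\Phi_k(x)=f(x)+\frac{\sigma_k}{2}\operatorname{dist}^2(Gx-y^k/\sigma_k,Q)+\frac1{2\sigma_k}\|x-x^k\|_H^2$, find $x^{k+1}$ such that

$$
\|\nabla\Phi_k(x^{k+1})\|\le\frac{\sqrt{\lambda_{\min}}}{\sigma_k}\,\varepsilon_k. \tag{A}
$$

*Step 2.* Set $b^{k+1}=\Pi_Q(Gx^{k+1}-y^k/\sigma_k)$ and $y^{k+1}=y^k-\sigma_k(Gx^{k+1}-b^{k+1})$.

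The analysis of Li, Sun and Toh [5], to which [6] refers, follows Rockafellar [11, 12] and Luque [7] in comparing $z^{k+1}$ with the exact resolvent step from $z^k$. We instead regard $z^{k+1}$ as an exact step from a nearby point. This device is known [2, 11], and using it throughout removes the need for the comparison.

**Theorem 2.** *Assume that $\Lambda\neq\emptyset$, and put $\Delta_k=\operatorname{dist}_\Sigma(z^k,\Lambda)$.*

*(i) The sequence $z^k$ converges to a point of $\Lambda$.*

*(ii) Let $r=\Delta_0+\sum_k\varepsilon_k$. Suppose that, for some $\kappa>0$,*

$$
\operatorname{dist}(z,\Lambda)\le\kappa\operatorname{dist}(0,\mathcal T(z))\qquad\text{whenever }\operatorname{dist}(z,\Lambda)\le r, \tag{5}
$$

*and that, for some $\delta_k\in[0,1)$, the iterates also satisfy*

$$
\|\nabla\Phi_k(x^{k+1})\|\le\frac{\delta_k\sqrt{\lambda_{\min}}}{\sigma_k}\,\|z^{k+1}-z^k\|_\Sigma. \tag{B}
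$$

*Then for all $k\ge0$,*

$$
\Delta_{k+1}\le\frac{\rho_k}{1-\delta_k}\,\Delta_k,\qquad\text{where }\ \rho_k=\frac{\kappa\lambda_{\max}}{\sqrt{\sigma_k^2+\kappa^2\lambda_{\max}^2}}.
$$

*Proof.* Put $w^k=(x^k+\sigma_kH^{-1}\nabla\Phi_k(x^{k+1}),\ y^k)$ and $\eta_k=\|w^k-z^k\|_\Sigma$. Then (A) gives $\eta_k\le\varepsilon_k$, and (B) gives $\eta_k\le\delta_k\|z^{k+1}-z^k\|_\Sigma$.

The gradient of $\frac12\operatorname{dist}^2(\cdot,Q)$ is $I-\Pi_Q$ [9], so

$$
\nabla\Phi_k(x^{k+1})=\nabla f(x^{k+1})-G^Ty^{k+1}+H(x^{k+1}-x^k)/\sigma_k.
$$

The optimality condition for the projection says that $b^{k+1}$ minimizes $\langle y^{k+1},\cdot\rangle$ over $Q$. Hence

$$
g^{k+1}:=\Sigma(w^k-z^{k+1})/\sigma_k\in\mathcal T(z^{k+1}).
$$

For $z^*\in\Lambda$, monotonicity now gives

$$
\langle w^k-z^{k+1},\,z^{k+1}-z^*\rangle_\Sigma\ge0, \tag{6}
$$

and therefore

$$
\|z^{k+1}-z^*\|_\Sigma^2+\|w^k-z^{k+1}\|_\Sigma^2\le\|w^k-z^*\|_\Sigma^2\le(\|z^k-z^*\|_\Sigma+\eta_k)^2. \tag{7}
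$$

(i) By (7), the sequence $\|z^k-z^*\|_\Sigma+\sum_{j\ge k}\varepsilon_j$ is non-increasing. So $\|z^k-z^*\|_\Sigma$ converges for every $z^*\in\Lambda$, and $\Delta_k\le r$. Then (7) gives $w^k-z^{k+1}\to0$, whence $g^k\to0$. The bounded sequence $z^k$ has a cluster point, which lies in $\Lambda$ because the graph of $\mathcal T$ is closed. Taking this point as $z^*$ proves convergence.

(ii) We have $\min\{\operatorname{dist}(z^{k+1},\Lambda),r\}\le\kappa\|g^{k+1}\|$. This is (5) when the distance is at most $r$, and Appendix A covers the other case. Since $\Delta_{k+1}\le r$ and $\lambda_{\max}\ge1$,

$$
\Delta_{k+1}\le\sqrt{\lambda_{\max}}\,\min\{\operatorname{dist}(z^{k+1},\Lambda),r\}\le\frac{\kappa\lambda_{\max}}{\sigma_k}\|w^k-z^{k+1}\|_\Sigma.
$$

Choose $z^*\in\Lambda$ with $\|z^k-z^*\|_\Sigma=\Delta_k$. Then (7) yields $\Delta_{k+1}\le\rho_k(\Delta_k+\eta_k)$.

By (6), $z^{k+1}$ lies in the $\Sigma$-ball with diameter $[w^k,z^*]$. Both the radius of this ball and the distance from its center to $z^k$ are at most $(\Delta_k+\eta_k)/2$. Thus $\eta_k\le\delta_k\|z^{k+1}-z^k\|_\Sigma\le\delta_k(\Delta_k+\eta_k)$, that is, $\Delta_k+\eta_k\le\Delta_k/(1-\delta_k)$. ∎

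**Remark 3.** The factor in [6, Theorem 2] is $\mu_k=(\delta_k+(1+\delta_k)\rho_k)/(1-\delta_k)$, with $\delta_k$ summable. It is at least $\rho_k/(1-\delta_k)$ and tends to $\lim\rho_k<1$, so that theorem follows.

## 4 Conclusion

Without a shape constraint, our proof of Theorem 1 is the classical supporting-plane argument and is no shorter. The simplification lies in the constraint: all of (S1)–(S3) cost only the two inequalities in Proposition 1. The convergence and rate of the `proxALM` likewise follow from the monotonicity of $\mathcal T$ and the closedness of its graph, without the theory of maximal monotone operators.

## Appendix A. The error bound outside the $r$-neighborhood

Hypothesis (5) uses the Euclidean distance, whereas $\Delta_k\le r$ uses the $\Sigma$-distance. When $\lambda_{\min}<1$, an iterate may therefore lie outside the region covered by (5). The following statement deals with this, using only part (i) of Theorem 2.

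**Proposition 3.** *If (5) holds, $\operatorname{dist}(z,\Lambda)>r$ and $g\in\mathcal T(z)$, then $r\le\kappa\|g\|$.*

*Proof.* We may assume $r>0$. Run Algorithm 1 from $z^0=z$ with $H=I$, $\sigma_k\equiv\sigma$ and $\varepsilon_k\equiv0$. This is possible because each $\Phi_k$ is differentiable and strongly convex. Then $z^k-z^{k+1}=\sigma g^{k+1}$.

With $g^0=g$, monotonicity gives $\langle g^k-g^{k+1},g^{k+1}\rangle\ge0$, so $\|g^k\|$ is non-increasing. Every step thus has length at most $\sigma\|g\|$. By Theorem 2(i), there is a first $k$ with $\operatorname{dist}(z^k,\Lambda)\le r$. For this $k$,

$$
r-\sigma\|g\|\le\operatorname{dist}(z^k,\Lambda)\le\kappa\|g^k\|\le\kappa\|g\|.
$$

Let $\sigma\downarrow0$. ∎
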